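\documentclass[journal,10pt,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[noadjust]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ol}{\overline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Iw}{I_{\curlywedge}}
\newcommand{\oSI}{\widetilde{SI}}
\newcommand{\oUI}{\widetilde{UI}}

\title{On left monotonic information decompositions:\\ a characterization of G\'acs--K\"orner redundancy\\ and a sharp trade-off between the atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the data processing inequality in the target $S$, known as left monotonicity, extends to the parts of a decomposition of $I(S;X_1\dots X_k)$. All variables are finite, with no bound on the alphabet sizes. Let a measure of shared information satisfy the Williams--Beer axioms for any number of arguments. We prove that its bivariate shared and unique information are both left monotonic if and only if the shared information equals $I(S;Q)$, where $Q$ is the G\'acs--K\"orner common variable of the sources. This characterization holds for each source distribution separately and extends to $k$ sources. We then determine exactly which approximate forms of left monotonicity the atoms of a nonnegative decomposition can satisfy together. Here $k$ is fixed, and a decomposition is only required to add up to the mutual informations of all sets of sources. In the best decomposition, coarse graining the target multiplies an atom by at most $2$, $8$ and $64$ for two, three and four sources. These factors are optimal, and the optimal factor grows doubly exponentially in $k$.
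\end{abstract}

\section{Introduction}

Let a target $S$ and two sources $X_1,X_2$ be finite random variables. A bivariate information decomposition~\cite{WB} splits what the sources know about the target into \emph{shared}, \emph{unique} and \emph{complementary} information:
\begin{align}
I(S;X_1X_2)&=SI(S;X_1,X_2)+UI(S;X_1\backslash X_2)+UI(S;X_2\backslash X_1)+CI(S;X_1,X_2),\label{eq:b1}\\
I(S;X_1)&=SI(S;X_1,X_2)+UI(S;X_1\backslash X_2),\label{eq:b2}\\
I(S;X_2)&=SI(S;X_1,X_2)+UI(S;X_2\backslash X_1).\label{eq:b3}
\end{align}
These equations do not determine the four terms. Much of the literature is therefore a search for axioms that single out one solution; see~\cite{Liardi} for a recent survey.

The left-hand sides cannot increase when $S$ is coarse grained. If the terms on the right are amounts of information about $S$, one expects the same of them. For a quantity $F$ that depends on the target, this is the following property, introduced in~\cite{BROJ}:
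\begin{itemize}[leftmargin=1.2cm]
\item[\textbf{(LM)}] $F(f(S))\le F(S)$ for all targets $S$ and all functions $f$. \hfill\emph{(left monotonicity)}
\end{itemize}
Either $SI$ or $UI$ can be made left monotonic. The unique information $\oUI$ of~\cite{BROJA} has the property, but the corresponding $\oSI$ does not~\cite{RBOJ}. Rauh, Banerjee, Olbrich, Jost and Bertschinger~\cite{Extr} enforce it for shared information by passing to the \emph{extractable} measure $\ol{SI}$, where in general
\begin{equation}\label{eq:ext}
\ol F(S):=\sup_f F(f(S)).
\end{equation}
They ask whether all terms of a decomposition, or at least $SI$ and $UI$, can be left monotonic together. They show that in a nonnegative decomposition the latter would force $SI(f(X_1,X_2);X_1,X_2)\le I(X_1;X_2)$.

In this paper we show that the two requirements determine the decomposition. Let $Q$ be the common variable of the sources in the sense of G\'acs and K\"orner~\cite{GK}. Griffith et al.~\cite{Griffith} proposed $\Iw:=I(S;Q)$ as a measure of shared information, and noted that it is left monotonic. Theorem~\ref{thm:char} says that $\Iw$ is the only measure for which $SI$ and both unique informations are left monotonic, provided that $SI$ takes the obvious values at a constant target and at the target $Q$. This proviso follows from the Williams--Beer axioms. The theorem assumes neither continuity nor $CI\ge0$. It applies to each source distribution separately, and it extends to any number of sources. In particular, a pair of sources admits a nonnegative decomposition with left monotonic $SI$ and $UI$ precisely when $I(X_1;X_2)=H(Q)$ (Corollary~\ref{cor:nonneg}). For general sources, the question of~\cite{Extr} thus has a negative answer. The proof also gives a variational formula for the G\'acs--K\"orner common information (Corollary~\ref{cor:chain}).

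It remains to ask how much left monotonicity a nonnegative decomposition can keep. We settle this for the atoms $\Pi_\alpha$ of the Williams--Beer lattice with any fixed number of sources. Each conditional mutual information $I(S;X_i|X_A)$ is a sum of atoms. Theorem~\ref{thm:extract} gives a single distribution in which \emph{every} one of these atoms can be made almost as large as the whole sum by a suitable coarse graining, whichever nonnegative decomposition is used. Theorem~\ref{thm:tradeoff} shows that this is the only obstruction. For example, a nonnegative decomposition with $\Pi_\alpha\ge c_\alpha\ol\Pi_\alpha$ for all $\alpha$ exists if and only if the weights $c_\alpha\ge0$ sum to at most one within each $I(S;X_i|X_A)$. For $k\ge3$, the existence statement refers to solutions of the equations that generalize \eqref{eq:b1}--\eqref{eq:b3}; we do not claim that they come from one measure of shared information defined for all $k$.

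The closest earlier impossibility results concern the chain rule in the target. It is incompatible with nonnegativity and invariance under relabeling. Finn and Lizier~\cite{FL} showed this assuming also the identity axiom of~\cite{HSP}, and Matthias et al.~\cite{Matthias} removed that assumption. The three properties together make every atom left monotonic, so Theorem~\ref{thm:tradeoff} excludes much weaker requirements. A conflict between left monotonic synergy and the identity axiom was observed in~\cite{RBOJ}, and one between left monotonic shared information and the Blackwell property in~\cite{Extr}.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:rigid} proves the characterization, and Sections~\ref{sec:extract} and~\ref{sec:approx} prove the trade-off. Section~\ref{sec:examples} contains examples, including an optimal bivariate decomposition built from two known ones.

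\section{Properties of Information Decompositions}
\label{sec:prelim}

All random variables are finite, values of probability zero are ignored, and logarithms are natural. There are $k\ge2$ sources. We write $[k]=\{1,\dots,k\}$, $X_B=(X_j)_{j\in B}$ and $X=X_{[k]}$. The symbol $O$ denotes a constant random variable.

\subsection{The Williams--Beer Axioms and the Common Variable}

We use the axioms of~\cite{WB} in the form given in~\cite{Extr}. They concern a function $SI$ with any number $m$ of source arguments.
\begin{itemize}[leftmargin=1.2cm]
\item[\textbf{(S)}] The order of the sources in $SI(S;X_1,\dots,X_m)$ is irrelevant. \hfill\emph{(Symmetry)}
\item[\textbf{(SR)}] $SI(S;X_1)=I(S;X_1)$. \hfill\emph{(Self-redundancy)}
\item[\textbf{(M)}] Appending a source does not increase $SI$. It leaves $SI$ unchanged if one of the other sources is a function of the new one. \hfill\emph{(Monotonicity)}
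\end{itemize}

Let $\Omega$ be the support of $X$. Join two distinct points $x,x'\in\Omega$ if $x_i=x_i'$ for some $i$. The \emph{common variable} $Q$ is the connected component of this graph that contains $X$. It is the finest random variable that is a function of each $X_i$, and $H(Q)$ is the G\'acs--K\"orner common information~\cite{GK}. As noted in~\cite{Griffith}, the measure $\Iw(S;X_1,\dots,X_k)=I(S;Q)$ satisfies the axioms, and every measure satisfying them obeys
\begin{equation}\label{eq:WBbounds}
I(S;Q)\le SI(S;X_1,\dots,X_k)\le I(S;X_1).
\end{equation}
For the lower bound, append $Q$ and then delete the $X_i$ one at a time.

\subsection{Atoms}

An \emph{up-set} is a family of subsets of $[k]$ that is closed under taking supersets. Let $\Acal$ be the set of up-sets $\alpha$ with $\emptyset\notin\alpha$ and $[k]\in\alpha$. Through their minimal elements, these correspond to the nodes of the Williams--Beer lattice. Following~\cite{GWM,Matthias}, a \emph{nonnegative decomposition for $k$ sources} is a family of functions $\Pi_\alpha\ge0$, $\alpha\in\Acal$, defined on all finite joint distributions of $(S,X_1,\dots,X_k)$, such that
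\begin{equation}\label{eq:consistency}
I(S;X_B)=\sum_{\alpha\ni B}\Pi_\alpha(S)\qquad\text{for all }B\subseteq[k].
\end{equation}
We suppress the sources in the notation, and call both $\alpha$ and $\Pi_\alpha$ an \emph{atom}. For $k=2$ these are Equations \eqref{eq:b1}--\eqref{eq:b3}. The atoms derived from any Williams--Beer measure satisfy~\eqref{eq:consistency}.

An \emph{edge} is a pair $e=(A,i)$ with $A\subset[k]$ and $i\in[k]\setminus A$. Put
\[
\Acal_e:=\{\alpha\in\Acal: A\notin\alpha,\ A\cup\{i\}\in\alpha\}.
\]
Subtracting two instances of~\eqref{eq:consistency} gives
\begin{equation}\label{eq:edge}
I(S;X_i|X_A)=\sum_{\alpha\in\Acal_e}\Pi_\alpha(S).
\end{equation}

\subsection{Left Monotonic Parts of a Mutual Information}

Fix the distribution of $X$. A \emph{target} is any finite random variable jointly distributed with $X$; it need not be a function of $X$. A \emph{functional} $F$ assigns to each target $S$ a real number that depends only on the joint distribution of $(S,X)$. If $Z$ is a function of $X$, we say that $F$ is a \emph{part of $I(\,\cdot\,;Z)$} if both $F$ and $I(\,\cdot\,;Z)-F$ are left monotonic. Thus, $SI$ and both unique informations are left monotonic exactly when $SI$ is a part of $I(\,\cdot\,;X_1)$ and of $I(\,\cdot\,;X_2)$.

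\begin{lemma}\label{lem:part}
A functional $F$ is a part of $I(\,\cdot\,;Z)$ if and only if
\begin{equation}\label{eq:part}
F(S)-F(T)\le I(S;Z|T)
\end{equation}
for all jointly distributed targets $S,T$. In this case, $F(S)-F(T)\le H(S|T)$.
\end{lemma}
\begin{proof}
If $F$ is a part, then
\[
F(S)\le F(S,T)\le F(T)+I(S,T;Z)-I(T;Z)=F(T)+I(S;Z|T).
\]
Conversely, assume~\eqref{eq:part} and let $T=f(S)$. Then $F(S)-F(T)\le I(S;Z)-I(T;Z)$ and $F(T)-F(S)\le I(T;Z|S)=0$. The last claim follows from $I(S;Z|T)\le H(S|T)$.
\end{proof}

\section{Left Monotonic Shared and Unique Information}
\label{sec:rigid}

Fix the distribution of $X$, and suppose that $F$ is a part of every $I(\,\cdot\,;X_i)$. By Lemma~\ref{lem:part}, $F$ does not increase when we refine the target in a way that reveals nothing new about one of the sources. Nor does it increase when we forget something. We will simulate an arbitrary weak observation by steps of these two kinds and one observation of $Q$. We then assemble a general target from many weak observations. The latter device is familiar from sequential information acquisition; see, e.g.,~\cite{BZ}.

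\begin{lemma}\label{lem:split}
Let $p$ be a distribution on $\Omega$ with $p(x)\ge\eta>0$ for all $x$, and let $v:\Omega\to\mathbb R$ satisfy $\E_p[v|Q]=0$. Then $v=u_1+\dots+u_k$, where
\[
\E_p[u_i|X_i]=0\qquad\text{and}\qquad\|u_i\|_\infty\le|\Omega|\,\|v\|_\infty/\eta.
\]
\end{lemma}
\begin{proof}
The function $\nu=pv$ sums to zero on each component of the graph on $\Omega$. Choose a rooted spanning tree in each component. For a vertex $x$ that is not a root, let $x^-$ be its parent, and let $a_x$ be the sum of $\nu$ over $x$ and its descendants. Then $|a_x|\le\|v\|_\infty$ and
\[
\nu=\sum_{x\text{ not a root}}a_x(\mathbf 1_x-\mathbf 1_{x^-}).
\]
Assign each such $x$ to one coordinate $i$ in which $x$ and $x^-$ agree, and let $\nu_i$ be the sum of the terms assigned to $i$. Then $\nu_i$ sums to zero on every set $\{X_i=x_i\}$, and $\|\nu_i\|_\infty\le|\Omega|\,\|v\|_\infty$. Take $u_i=\nu_i/p$.
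\end{proof}

\begin{lemma}\label{lem:weak}
Let $F$ be a part of $I(\,\cdot\,;X_i)$ for every $i$. Let $T$ be a target with $P(X=x|T=t)\ge\eta>0$ for all $x\in\Omega$ and all $t$. Let $\xi$ take values in $\{-1,1\}$, with $|\E[\xi|T,X]|\le\delta$ for some $\delta>0$. If $\theta:=2k|\Omega|\delta/\eta<1/2$, then
\[
F(T,\xi)-F(T)\le\frac{I(\xi;Q|T)}{1-2\theta}.
\]
\end{lemma}
\begin{proof}
Put $h=\E[\xi|T,X]$ and $g=\E[\xi|T,Q]$. Both are bounded by $\delta$ in absolute value. For each $t$, apply Lemma~\ref{lem:split} to $h-g$ and the distribution of $X$ given $T=t$. This yields functions $u_i$ of $(T,X)$ with
\[
h=g+u_1+\dots+u_k,\qquad\E[u_i|T,X_i]=0,\qquad|u_i|\le\theta/k.
\]
Let $J$ be independent of $(T,X)$, with $P(J=0)=1-\theta$ and $P(J=i)=\theta/k$ for $i\in[k]$. Define $\xi'\in\{-1,1\}$ by
\[
\E[\xi'|T,X,J]=\begin{cases}g/(1-\theta),&\text{if }J=0,\\ ku_i/\theta,&\text{if }J=i\ge1.\end{cases}
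\]
These numbers lie in $[-1,1]$, since $\delta\le\theta<1/2$. Averaging over $J$ gives $\E[\xi'|T,X]=h$. Hence $(T,\xi',X)$ and $(T,\xi,X)$ have the same distribution.

For $i=0,\dots,k$, consider the target $R_i=(T,J,\xi'\mathbf 1_{J\le i})$. Left monotonicity gives $F(T,\xi)=F(T,\xi')\le F(R_k)$. For $i\ge1$ we have $\E[\xi'|T,X_i,J=i]=0$, and so Lemma~\ref{lem:part} gives
\[
F(R_i)-F(R_{i-1})\le I(R_i;X_i|R_{i-1})=\frac\theta k\,I(\xi';X_i|T,J=i)=0.
\]
Therefore,
\begin{equation}\label{eq:onlyQ}
F(T,\xi)-F(T)\le F(R_0)-F(T)\le I(R_0;X_1|T)=(1-\theta)\,I(\xi';X_1|T,J=0).
\end{equation}

It remains to compare the last term with $I(\xi;Q|T)$. Let $-\psi(y)$ be the entropy of a $\{-1,1\}$-valued variable with mean $y$, so that $\psi''(y)=1/(1-y^2)$. For any such variable $\zeta$ and any $Z$,
\[
I(\zeta;Z|T)=\E\big[\psi(\E[\zeta|T,Z])-\psi(\E[\zeta|T])\big].
\]
Expand $\psi$ around $\E[\zeta|T]$ by Taylor's theorem; the linear term has mean zero. Put $\sigma^2=\E[(g-\E[g|T])^2]$. Since $\psi''\ge1$, we get $I(\xi;Q|T)\ge\sigma^2/2$. On the other hand, $Q$ is a function of $X_1$, so $\E[\xi'|T,X_1,J=0]=g/(1-\theta)$. This is at most $\delta/(1-\theta)$ in absolute value. Hence
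\[
I(\xi';X_1|T,J=0)\le\frac{\sigma^2}{2(1-\theta)^2}\,\psi''\Big(\frac{\delta}{1-\theta}\Big)=\frac{\sigma^2/2}{(1-\theta)^2-\delta^2}\le\frac{I(\xi;Q|T)}{1-2\theta}.
\]
Together with~\eqref{eq:onlyQ}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:meet}
A functional is a part of each of $I(\,\cdot\,;X_1),\dots,I(\,\cdot\,;X_k)$ if and only if it is a part of $I(\,\cdot\,;Q)$.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:part} and $I(S;Q|T)\le I(S;X_i|T)$. For necessity, let $F$ be a part of each $I(\,\cdot\,;X_i)$, let $S,T$ be targets, and put $U=(S,T)$. We have to show that
\begin{equation}\label{eq:goal}
F(S)-F(T)\le I(S;Q|T).
\end{equation}

Assume first that $P(X=x|U=u)\ge\eta>0$ for all $x\in\Omega$ and all $u$. Choose $\delta>0$ so small that $\theta=2k|\Omega|\delta/\eta<1/2$. Encode the values $u$ injectively by words $(c_1(u),\dots,c_m(u))\in\{-1,1\}^m$, and extend the words periodically by $c_{n+m}=c_n$. Let $\xi_1,\xi_2,\dots\in\{-1,1\}$ be conditionally independent given $(U,X)$, with $\E[\xi_n|U,X]=\delta c_n(U)$. Put $T_0=T$ and $T_n=(T_{n-1},\xi_n)$.

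Since $X-U-T_n$ is a Markov chain, the distribution of $X$ given $T_n$ is a mixture of its distributions given $U$. It therefore gives mass at least $\eta$ to every point of $\Omega$. Moreover, $|\E[\xi_{n+1}|T_n,X]|\le\delta$. Thus, Lemma~\ref{lem:weak} applies at every step. The chain rule and the data processing inequality give
\[
F(T_n)-F(T)\le\frac{I(\xi_1,\dots,\xi_n;Q|T)}{1-2\theta}\le\frac{I(S;Q|T)}{1-2\theta}.
\]
By the law of large numbers, a majority vote for each of the $m$ letters recovers $U$ from $T_n$ with an error probability that tends to zero. By Lemma~\ref{lem:part} and Fano's inequality, $F(S)-F(T_n)\le H(S|T_n)\to0$. Letting first $n\to\infty$ and then $\delta\to0$ proves~\eqref{eq:goal} in this case.

In general, let $U'$ be a copy of $U$ that is independent of $(U,X)$. Using an independent coin, let $U_\varepsilon=(S_\varepsilon,T_\varepsilon)$ equal $U'$ with probability $\varepsilon$ and $U$ otherwise. Then $P(X=x|U_\varepsilon=u)\ge\varepsilon P(X=x)$, so~\eqref{eq:goal} holds for $S_\varepsilon,T_\varepsilon$. As $\varepsilon\to0$, Lemma~\ref{lem:part} gives
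\[
|F(S_\varepsilon)-F(S)|\le\max\{H(S_\varepsilon|S),H(S|S_\varepsilon)\}\to0,
\]
and likewise for $T$. Since $I(S_\varepsilon;Q|T_\varepsilon)\to I(S;Q|T)$, Inequality~\eqref{eq:goal} follows.
\end{proof}

\begin{theorem}\label{thm:char}
Fix the distribution of $X_1,\dots,X_k$. Let $SI=SI(\,\cdot\,;X_1,\dots,X_k)$ be a functional with
\begin{equation}\label{eq:norm}
SI(O)=0\qquad\text{and}\qquad SI(Q)=H(Q).
\end{equation}
Then $SI$ and the $k$ differences $I(\,\cdot\,;X_i)-SI$ are all left monotonic if and only if $SI(S)=I(S;Q)$ for every target $S$. In particular, $\Iw$ is the only measure that satisfies the Williams--Beer axioms and has this property for all tuples of sources.
\end{theorem}
\begin{proof}
Both $I(S;Q)$ and $I(S;X_i)-I(S;Q)=I(S;X_i|Q)$ are left monotonic. Conversely, Theorem~\ref{thm:meet} and Lemma~\ref{lem:part} give
\[
SI(S)-SI(O)\le I(S;Q)\qquad\text{and}\qquad SI(Q)-SI(S)\le H(Q|S).
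\]
By~\eqref{eq:norm}, these inequalities say that $SI(S)=I(S;Q)$. Finally, the axioms imply~\eqref{eq:WBbounds}, which implies~\eqref{eq:norm}.
\end{proof}

The measure $\Iw$ has two known defects: it can produce negative synergy, and it is discontinuous~\cite{Griffith}. Neither can be removed without giving up left monotonicity of $SI$ or of $UI$.

\begin{corollary}\label{cor:nonneg}
\begin{enumerate}
\item Fix the distribution of $(X_1,X_2)$. There are nonnegative functionals satisfying \eqref{eq:b1}--\eqref{eq:b3}, with $SI$ and both unique informations left monotonic, if and only if $I(X_1;X_2)=H(Q)$. In this case they are unique, and $SI=\Iw$.
\item Let $SI(S;X_1,X_2)$ be defined for all finite distributions, continuous for each choice of alphabets, and zero for constant $S$. If $SI$ and both unique informations are left monotonic, then $SI$ vanishes identically.
\end{enumerate}
\end{corollary}
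\begin{proof}
(1) Nonnegativity implies $I(S;X_1)-I(S;X_1|X_2)\le SI(S)\le I(S;X_1)$, and hence~\eqref{eq:norm}. By Theorem~\ref{thm:char}, the only candidate is $SI=\Iw$. Its unique informations $I(S;X_i|Q)$ are nonnegative, and
\[
CI(S)=I(S;X_1X_2|Q)-I(S;X_1|Q)-I(S;X_2|Q)=I(X_1;X_2|Q,S)-I(X_1;X_2|Q).
\]
The minimum over $S$ is attained at $S=X_1$ and equals $-I(X_1;X_2|Q)=H(Q)-I(X_1;X_2)$.

(2) If $(X_1,X_2)$ has full support, then $Q$ is constant. Theorem~\ref{thm:meet} then gives $SI(S)=SI(O)=0$. Such distributions are dense.
\end{proof}

Theorem~\ref{thm:meet} can also be stated without mentioning decompositions.

\begin{corollary}\label{cor:chain}
For every target $S$,
\begin{equation}\label{eq:chain}
I(S;Q)=\inf\sum_{j=1}^n\min_{i\in[k]}I(T_j;X_i|T_{j-1}),
\end{equation}
where the infimum is over all $n$ and all jointly distributed targets $T_0,\dots,T_n$ with $T_0$ constant and $T_n=S$. For $S=X_1$, the infimum is the G\'acs--K\"orner common information.
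\end{corollary}
\begin{proof}
Call the infimum $G(S)$. The $j$-th term is at least $I(T_j;Q|T_{j-1})\ge I(T_j;Q)-I(T_{j-1};Q)$, so $G(S)\ge I(S;Q)$. Given targets $S,T$, any sequence ending in $T$ can be realized conditionally independently of $S$ given $(T,X)$. Appending $S$ shows that $G(S)\le G(T)+I(S;X_i|T)$ for every $i$. By Lemma~\ref{lem:part} and Theorem~\ref{thm:meet}, $G(S)\le G(O)+I(S;Q)=I(S;Q)$.
\end{proof}

For two sources, consider the inequalities
\begin{equation}\label{eq:ingleton}
I(X_1;X_2)\le I(X_1;X_2|T_n)+\sum_{j=1}^nI(T_j;X_{i_j}|T_{j-1}),\qquad T_0=O,\quad i_j\in\{1,2\}.
\end{equation}
The case $n=2$, $(i_1,i_2)=(1,2)$ is a rearrangement of Ingleton's inequality~\cite{Ingleton}. Deriving such inequalities from $I(X_1;X_2)=H(Q)$ is the standard way of proving linear rank inequalities~\cite{HRSV,DFZ}. Corollary~\ref{cor:chain} with $S=X_1$ gives the converse: if a pair satisfies~\eqref{eq:ingleton} for all sequences, then $I(X_1;X_2)=H(Q)$. In contrast, Ingleton's inequality alone can hold up to a small error for pairs that are far from having this property~\cite{MR}.

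\section{Extractable Atoms}
\label{sec:extract}

We now let the sources vary and consider nonnegative decompositions. For an atom $\alpha$, define
\[
m_\alpha(S):=\min\{I(S;X_i|X_A):\alpha\in\Acal_{(A,i)}\}.
\]
If $S'-S-X$ is a Markov chain, then~\eqref{eq:edge} and the data processing inequality give
\begin{equation}\label{eq:m}
\Pi_\alpha(S')\le m_\alpha(S')\le m_\alpha(S).
\end{equation}
In particular, the extractable atoms defined by~\eqref{eq:ext} satisfy $\ol\Pi_\alpha\le m_\alpha$. For $k=2$, the $m_\alpha$ are the known upper ends of the ranges of the four atoms; see~\cite{VanSanten}.

Thus, no atom in $\Acal_{(A,i)}$ can be extracted in an amount exceeding $I(S;X_i|X_A)$. The next theorem shows that all of them can come arbitrarily close to this bound in the same distribution.

\begin{theorem}\label{thm:extract}
Let $e=(A,i)$ be an edge, and let $L,\varepsilon>0$. There exist finite random variables $S,X_1,\dots,X_k$ and functions $f_\alpha$, $\alpha\in\Acal_e$, such that $I(S;X_i|X_A)\le L$, and such that every nonnegative decomposition satisfies
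\[
\Pi_\alpha(f_\alpha(S))\ge L-\varepsilon\qquad\text{for all }\alpha\in\Acal_e.
\]
\end{theorem}
\begin{proof}
Put $D=A\cup\{i\}$ and $\gamma=\varepsilon/(2^k+1)$. In the appendix we construct sources and a target $S=(S_\alpha)_{\alpha\in\Acal_e}$ with the following properties, for every $\alpha\in\Acal_e$:
\begin{enumerate}
\item $I(S;X_i|X_A)\le L$.
\item $I(S_\alpha;X_D)\ge L-\gamma$.
\item $I(S_\alpha;X_B)\le\gamma$ for all $B\notin\alpha$.
\item $I(S_\alpha;X_B)=I(S_\alpha;X_{B\cup D})$ for all $B\in\alpha$.
\end{enumerate}
Let $f_\alpha(S)=S_\alpha$. Consider an atom $\beta$ with $D\in\beta$ and $\Pi_\beta(S_\alpha)>0$, and let $B\in\alpha$. By property~4, Equation~\eqref{eq:consistency} and nonnegativity, every atom that contains $B\cup D$ but not $B$ vanishes at $S_\alpha$. Since $B\cup D\in\beta$, it follows that $B\in\beta$. Hence $\beta\supseteq\alpha$, so either $\beta=\alpha$ or $\beta$ contains a set that is not in $\alpha$. Properties 2 and~3 now give
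\[
L-\gamma\le\sum_{\beta\ni D}\Pi_\beta(S_\alpha)\le\Pi_\alpha(S_\alpha)+\sum_{B\notin\alpha}I(S_\alpha;X_B)\le\Pi_\alpha(S_\alpha)+2^k\gamma.\qedhere
\]
\end{proof}

\section{Approximately Left Monotonic Decompositions}
\label{sec:approx}

Left monotonicity can be weakened by asking only that $F(S)\ge\varphi(F(f(S)))$ for a nondecreasing function $\varphi$. The choice $\varphi(t)=t$ is \textbf{(LM)}, and $\varphi=0$ asks nothing of a nonnegative $F$. The choices $\varphi(t)=ct$ and $\varphi(t)=\max\{t-b,0\}$ allow a multiplicative and an additive error. We may choose a different $\varphi$ for each atom.

\begin{theorem}\label{thm:tradeoff}
Fix $k\ge2$ and nondecreasing functions $\varphi_\alpha:[0,\infty)\to[0,\infty)$, $\alpha\in\Acal$. The following are equivalent:
\begin{enumerate}
\item[a)] There is a nonnegative decomposition for $k$ sources, in the sense of~\eqref{eq:consistency}, such that
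\begin{equation}\label{eq:approx}
\Pi_\alpha(S)\ge\varphi_\alpha\big(\Pi_\alpha(f(S))\big)
\end{equation}
for all atoms $\alpha$, all finite joint distributions and all functions $f$.
\item[b)] $\sum_{\alpha\in\Acal_e}\varphi_\alpha(t)\le t$ for every edge $e$ and every $t\ge0$.
\end{enumerate}
If b) holds, the decomposition can be chosen so that~\eqref{eq:approx} remains true with $f(S)$ replaced by any $S'$ for which $S'-S-X$ is a Markov chain, and so that it is continuous whenever the $\varphi_\alpha$ are.
\end{theorem}

The idea of the construction is to reserve for each atom the most that~\eqref{eq:approx} could ever demand of it. What is left is distributed according to level sets, as in the minimum mutual information decomposition~\cite{BROJ,Barrett}.

\begin{proof}
Assume a). Given $e$, $t\ge0$ and $\varepsilon>0$, apply Theorem~\ref{thm:extract} with $L=t+\varepsilon$. By~\eqref{eq:approx} and~\eqref{eq:edge},
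\[
\sum_{\alpha\in\Acal_e}\varphi_\alpha(t)\le\sum_{\alpha\in\Acal_e}\varphi_\alpha\big(\Pi_\alpha(f_\alpha(S))\big)\le\sum_{\alpha\in\Acal_e}\Pi_\alpha(S)\le t+\varepsilon.
\]
Letting $\varepsilon\to0$ gives b).

Assume b). For a given joint distribution, put
\[
w(B):=I(S;X_B)-\sum_{\alpha\ni B}\varphi_\alpha(m_\alpha(S)).
\]
Then $w(\emptyset)=0$. Let $e=(A,i)$ be an edge and $t=I(S;X_i|X_A)$. Since $m_\alpha(S)\le t$ for all $\alpha\in\Acal_e$,
\[
w(A\cup\{i\})-w(A)=t-\sum_{\alpha\in\Acal_e}\varphi_\alpha(m_\alpha(S))\ge t-\sum_{\alpha\in\Acal_e}\varphi_\alpha(t)\ge0.
\]
So $w$ is nondecreasing, and for $0\le\tau<w([k])$ the level set $\{B:w(B)>\tau\}$ belongs to $\Acal$. The values of $\tau$ for which it equals $\alpha$ form an interval of length
\[
\rho_\alpha:=\max\Big\{0,\ \min_{B\in\alpha}w(B)-\max_{B\notin\alpha}w(B)\Big\}.
\]
A set $B$ lies in the level set exactly when $\tau<w(B)$, and so $\sum_{\alpha\ni B}\rho_\alpha=w(B)$. It follows that
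\[
\Pi_\alpha(S):=\varphi_\alpha(m_\alpha(S))+\rho_\alpha
\]
is a nonnegative decomposition. If $S'-S-X$ is a Markov chain, then~\eqref{eq:m} gives
\[
\varphi_\alpha(\Pi_\alpha(S'))\le\varphi_\alpha(m_\alpha(S))\le\Pi_\alpha(S).
\]
The continuity statement can be read off from the formulas.
\end{proof}

\begin{corollary}\label{cor:factor}
Fix $k\ge2$, and put $d_k:=\max_e|\Acal_e|$.
\begin{enumerate}
\item The atoms in a given subset of $\Acal$ can all be left monotonic in one nonnegative decomposition if and only if no two of them lie in the same $\Acal_e$. The largest such subsets have $k$ elements.
\item Let $K>0$ and $b\ge0$. There is a nonnegative decomposition with $\ol\Pi_\alpha\le K\Pi_\alpha+b$ for all $\alpha$ if and only if $K\ge d_k$.
\item $|\Acal|/k\le d_k\le|\Acal|$. In particular, $d_k\ge\big(2^{\binom{k}{\lfloor k/2\rfloor}}-1\big)/k$.
\end{enumerate}
\end{corollary}
\begin{proof}
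For the criterion in (1), take $\varphi_\alpha(t)=t$ on the subset and $\varphi_\alpha=0$ elsewhere. For (2), take $\varphi_\alpha(t)=\max\{t-b,0\}/K$. The $k$ edges along a maximal chain from $\emptyset$ to $[k]$ partition $\Acal$ into $k$ sets $\Acal_e$. This bounds the size of the subset in (1) by $k$, and it gives $d_k\ge|\Acal|/k$. The $k$ atoms $\{B:|B|\ge j\}$, $j\in[k]$, attain the bound in (1). Finally, distinct nonempty families of subsets of size $\lfloor k/2\rfloor$ generate distinct atoms.
\end{proof}

\section{Examples}
\label{sec:examples}

We first illustrate Corollary~\ref{cor:chain}. Let $X_1$ be a uniform bit, and let $X_2$ be a copy of it that is flipped with a small positive probability. Then $Q$ is constant. So there are sequences from $O$ to $(X_1,X_2)$ for which the sum in~\eqref{eq:chain} is arbitrarily small, although the two sources almost always agree. Such sequences must discard information on the way. Indeed, if each $T_{j-1}$ is a function of $T_j$, then
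\[
\min_iI(T_j;X_i|T_{j-1})\ge I(X_1;X_2|T_{j-1})-I(X_1;X_2|T_j),
\]
and the sum is at least $I(X_1;X_2)$.

For two sources and $e=(\emptyset,1)$, the construction behind Theorem~\ref{thm:extract} can be simplified as follows. Let $X_1$ be a uniform element of a large set. Let $Z$ and $C$ be random subsets that contain $X_1$, and that contain each other element independently with probability $e^{-L}$ and $r\ll e^{-L}$, respectively. Put
\[
X_2=C,\qquad S=(Z,\ Z\cup C).
\]
By Lemma~\ref{lem:lists} in the appendix, the information of $X_1$ about each of $Z$, $Z\cup C$ and $S$ is close to $L$. The first component is almost independent of $X_2$, so almost all that $X_1$ knows about it is unique. The second component is conditionally independent of $X_1$ given $X_2$, so all that $X_1$ knows about it is shared.

For $k=2$, the four sets $\Acal_e$ pair each of $SI$ and $CI$ with each of the unique informations. With $\varphi_\alpha(t)=c_\alpha t$, the condition of Theorem~\ref{thm:tradeoff} reads
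\begin{equation}\label{eq:region}
\max\{c_{SI},c_{CI}\}+\max\{c_{UI_1},c_{UI_2}\}\le1.
\end{equation}
Mixtures of two known measures attain this whole region. Recall that $\oUI(S;X_1\backslash X_2)$ is the minimum of $I(S;X_1|X_2)$ over all distributions with the given marginals of $(S,X_1)$ and $(S,X_2)$. It defines a nonnegative decomposition~\cite{BROJA} and is left monotonic~\cite[Lemma~3]{RBOJ}. For $0\le\lambda\le1$, let
\[
SI_\lambda(S;X_1,X_2):=\lambda\min\{I(S;X_1),I(S;X_2)\}+(1-\lambda)\,\oSI(S;X_1,X_2),
\]
and let $UI_\lambda$ and $CI_\lambda$ be the other terms of the resulting nonnegative decomposition. Like its two ingredients, $SI_\lambda$ satisfies the Williams--Beer axioms for two sources and depends only on the two marginals.

\begin{proposition}\label{prop:mix}
For $0\le\lambda\le1$,
\[
\lambda\,\ol{SI}_\lambda\le SI_\lambda,\qquad\lambda\,\ol{CI}_\lambda\le CI_\lambda,\qquad(1-\lambda)\,\ol{UI}_\lambda\le UI_\lambda.
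\]
\end{proposition}
\begin{proof}
All terms are affine in $\lambda$. The terms $SI_\lambda$ and $CI_\lambda$ are nondecreasing in $\lambda$, and $UI_\lambda$ is nonincreasing. At $\lambda=1$, the shared information $\min_iI(S;X_i)$ and the complementary information $\min\{I(S;X_1|X_2),I(S;X_2|X_1)\}$ are left monotonic. Hence
\[
\lambda SI_\lambda(f(S))\le\lambda\min_iI(f(S);X_i)\le\lambda\min_iI(S;X_i)\le SI_\lambda(S),
\]
and the same argument applies to $CI_\lambda$. Similarly,
\[
(1-\lambda)UI_\lambda(f(S))\le(1-\lambda)\oUI(f(S))\le(1-\lambda)\oUI(S)\le UI_\lambda(S).\qedhere
\]
\end{proof}

For $\lambda=1/2$, no coarse graining can more than double any of the four terms. By~\eqref{eq:region}, no nonnegative decomposition has a smaller common factor.

To compute $d_k$ for more sources, let $n_j$ be the number of atoms that contain a given set of size $j$. Then $|\Acal_{(A,i)}|=n_{|A|+1}-n_{|A|}$. Let $M_k$ be the Dedekind number, which counts all up-sets; thus $M_1,\dots,M_4=3,6,20,168$. We have $n_k=M_k-2$. An atom containing $\{1\}$ is determined by its restriction to subsets of $\{2,\dots,k\}$, which can be any up-set without $\emptyset$, so $n_1=M_{k-1}-1$. The involution $\alpha\mapsto\{B:[k]\setminus B\notin\alpha\}$ shows that $n_j+n_{k-j}=n_k$. This gives Table~\ref{tab:d}.

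\begin{table}[ht]
\centering
\caption{The optimal factor $d_k$ in Corollary~\ref{cor:factor}.}
\label{tab:d}
\begin{tabular}{crlr}
\toprule
$k$ & atoms & $n_0,\dots,n_k$ & $d_k$\\
\midrule
2 & 4 & $0,2,4$ & 2\\
3 & 18 & $0,5,13,18$ & 8\\
4 & 166 & $0,19,83,147,166$ & 64\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

Together with the Williams--Beer axioms, left monotonicity of shared and unique information leaves exactly one bivariate measure. Only what is carried by a common function of the sources then counts as shared. This gives $\Iw$ an axiomatic foundation, and it shows that its discontinuity and its negative synergy are consequences of these axioms.

If nonnegativity is kept, then coarse graining must sometimes move information from one atom to another. Theorem~\ref{thm:tradeoff} says exactly how much movement has to be accepted. For two sources, a factor of two suffices. With more sources the unavoidable factor grows doubly exponentially, so that in the worst case the value of an atom depends strongly on the resolution at which the target is recorded.

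Both results use alphabets of unbounded size: the first for the target, the second for the sources as well. We do not know the best constants for fixed alphabets. We have also not determined which requirements on sums of atoms can be met together, or how the trade-off changes when the decompositions for different numbers of sources must come from one measure.

\section*{Appendix: The Construction in Theorem~\ref{thm:extract}}

Let $Y$ be uniform on $[N]$. A \emph{random set of density} $q\in(0,1)$ contains each element of $[N]$ independently with probability $q$.

\begin{lemma}\label{lem:lists}
Let $W_1^\circ,\dots,W_m^\circ$ be random sets of fixed densities $q_1,\dots,q_m$ such that $Y,W_1^\circ,\dots,W_m^\circ$ are independent. Put $W_j=\{Y\}\cup W_j^\circ$ and $q=q_1\cdots q_m$. Then
\[
-\log(q+1/N)\le I(W_1,\dots,W_m;Y)\le-\log q.
\]
Moreover, $I(W_1;W_2,\dots,W_m)\to0$ as $N\to\infty$.
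\end{lemma}
\begin{proof}
The probability $P(W_j=w|Y=y)$ equals $q_j^{|w|-1}(1-q_j)^{N-|w|}$ if $y\in w$, and zero otherwise. So, given $W_1,\dots,W_m$, the variable $Y$ is uniform on their intersection. Let $\kappa$ be the size of the intersection. The mutual information is $\E\log(N/\kappa)$, and $\kappa-1$ is binomial with parameters $N-1$ and $q$. Both bounds follow from Jensen's inequality, since
\[
\E[\kappa]\le1+Nq\qquad\text{and}\qquad\E[1/\kappa]=\frac{1-(1-q)^N}{Nq}\le\frac1{Nq}.
\]
The $W_j$ are conditionally independent given $Y$. Hence
\[
I(W_1;W_2,\dots,W_m)=I(W_1;Y)+I(W_2,\dots,W_m;Y)-I(W_1,\dots,W_m;Y),
\]
and the right-hand side tends to zero by the first claim.
\end{proof}

\emph{The target.} Recall that $e=(A,i)$ and $D=A\cup\{i\}$. Throughout, $\alpha$ and $\beta$ range over $\Acal_e$. Put $p=\exp(-L)$, and fix $r\in(0,1)$ so small that $-\log(p+r-pr)>L-\gamma$. The following \emph{basic variables} are independent:
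\begin{itemize}
\item $Y$, uniform on $[N]$;
\item a random set $Z^\circ$ of density $p$;
\item for each $\alpha$, a random set $C_\alpha^\circ$ of density $r$;
\item for each $\alpha$, a permutation $\pi_\alpha$ of $[N]$, which is the identity if $\{i\}\in\alpha$ and uniformly random otherwise.
\end{itemize}
Write $\pi=(\pi_\alpha)_\alpha$, and define
\[
Z=\{Y\}\cup Z^\circ,\qquad C_\alpha=\{Y\}\cup C_\alpha^\circ,\qquad W_\alpha=Z\cup C_\alpha,\qquad S_\alpha=\pi_\alpha(W_\alpha).
\]

\emph{The sources.} We distribute $Y$, the $\pi_\alpha$ and the $C_\alpha$ by secret sharing. The connection between secret sharing and the atoms was pointed out in~\cite{RauhSecret}. Define the up-sets
\[
\alpha^+=\{B:B\cup\{i\}\in\alpha\},\qquad\alpha^-=\{B\in\alpha:B\not\subseteq D\}.
\]
They satisfy $\alpha^-\subseteq\alpha\subseteq\alpha^+$ and $A\in\alpha^+$. A set $B$ is \emph{authorized} for the secret $Y$ if $i\in B$, for $\pi_\alpha$ if $B\in\alpha^+$, and for $C_\alpha$ if $B\in\alpha^-$. The empty set is authorized only for those $\pi_\alpha$ that are the identity, and these need not be distributed.

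For all other secrets we use the standard additive scheme~\cite{BL}. Encode the secret as an element of a finite cyclic group. For each minimal authorized set $B_0$, choose $|B_0|$ summands uniformly among those that add up to the secret, using fresh randomness, and give one to each member of $B_0$. Let $X_j$ be the tuple of all summands given to $j$.

Let $V_B$ be the tuple of secrets for which $B$ is authorized. It is a function of $X_B$. For any other secret, $B$ misses a summand in every splitting, so the summands it holds are uniform and independent of the basic variables. Thus, $X_B$ is conditionally independent of the basic variables given $V_B$. It follows that
\[
I(U;X_B)=I(U;V_B)\qquad\text{for every function $U$ of the basic variables.}
\]

\emph{Property 1.} We have $V_A=\pi$ and $V_D=(\pi,Y)$. Moreover, $W_\alpha=Z\cup C_\alpha^\circ$, where the sets $C_\alpha^\circ$ are independent of $(Y,Z)$. By the data processing inequality and Lemma~\ref{lem:lists},
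\[
I(S;X_i|X_A)=I(S;X_D)-I(S;X_A)=I(S;Y|\pi)=I\big((W_\alpha)_\alpha;Y\big)\le I(Z;Y)\le L.
\]

\emph{Properties 2--4.} Fix $\alpha$. The distribution of $W_\alpha$ is invariant under permutations, so $S_\alpha$ is independent of $\pi$. Let $V_B'$ be $V_B$ with the permutations removed. If $B\in\alpha^+$, then $V_B$ contains $\pi_\alpha$, and conditioning on the permutations in $V_B$ gives
\begin{equation}\label{eq:view}
I(S_\alpha;X_B)=I(W_\alpha;V_B').
\end{equation}
There are four cases.
\begin{enumerate}
\item[a)] $B\notin\alpha^+$. Then $\pi_\alpha$ is uniformly random, and $V_B$ contains neither $\pi_\alpha$ nor $C_\alpha$. Given $(W_\alpha,V_B)$, the set $S_\alpha$ is uniform among the sets of size $|W_\alpha|$. This size equals $1+|(Z^\circ\cup C_\alpha^\circ)\setminus\{Y\}|$. It is independent of $\big(Y,\pi,(C_\beta^\circ)_{\beta\ne\alpha}\big)$, and hence of $V_B$. So $I(S_\alpha;X_B)=0$.
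\item[b)] $B\in\alpha^+\setminus\alpha$. Then $i\notin B$, and $V_B'$ consists of some of the sets $C_\beta$ with $\beta\ne\alpha$. By~\eqref{eq:view} and Lemma~\ref{lem:lists}, $I(S_\alpha;X_B)\to0$ as $N\to\infty$.
\item[c)] $B\in\alpha\setminus\alpha^-$. Then $B\subseteq D$, and $i\in B$ because $A\notin\alpha$. So $V_B'=Y$ and $I(S_\alpha;X_B)=I(W_\alpha;Y)$. The set $Z^\circ\cup C_\alpha^\circ$ has density $p+r-pr$. By Lemma~\ref{lem:lists}, $I(W_\alpha;Y)\to-\log(p+r-pr)>L-\gamma$.
\item[d)] $B\in\alpha^-$. Then $V_B'$ contains $C_\alpha$. Since $W_\alpha=C_\alpha\cup Z^\circ$ and $Z^\circ$ is independent of $V_B'$, we get $I(S_\alpha;X_B)=I(W_\alpha;C_\alpha)$.
\end{enumerate}
In each of the cases c) and d), the value does not depend on $B$, and $B\cup D$ belongs to the same case as $B$. This proves property~4 for every $N$. For sufficiently large $N$, case c) with $B=D$ gives property~2, and cases a) and b) give property~3, simultaneously for all $\alpha$ and $B$.

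\begin{thebibliography}{21}

\bibitem{WB}
P.~L. Williams and R.~D. Beer, ``Nonnegative decomposition of multivariate information,'' \emph{arXiv:1004.2515}, 2010.

\bibitem{Liardi}
A.~Liardi, K.~J.~A. Down, G.~Blackburne, M.~Neri, and P.~A.~M. Mediano, ``The mathematical landscape of partial information decomposition: A comprehensive review of properties and measures,'' \emph{arXiv:2603.06678}, 2026.

\bibitem{BROJ}
N.~Bertschinger, J.~Rauh, E.~Olbrich, and J.~Jost, ``Shared information --- new insights and problems in decomposing information in complex systems,'' in \emph{Proc. ECCS 2012}. Springer, 2013, pp. 251--269.

\bibitem{BROJA}
N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, vol.~16, no.~4, pp. 2161--2183, 2014.

\bibitem{RBOJ}
J.~Rauh, N.~Bertschinger, E.~Olbrich, and J.~Jost, ``Reconsidering unique information: Towards a multivariate information decomposition,'' in \emph{Proc. IEEE ISIT}, 2014, pp. 2232--2236.

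\bibitem{Extr}
J.~Rauh, P.~K. Banerjee, E.~Olbrich, J.~Jost, and N.~Bertschinger, ``On extractable shared information,'' \emph{Entropy}, vol.~19, no.~7, p. 328, 2017.

\bibitem{GK}
P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Problems of Control and Information Theory}, vol.~2, pp. 149--162, 1973.

\bibitem{Griffith}
V.~Griffith, E.~K.~P. Chong, R.~G. James, C.~J. Ellison, and J.~P. Crutchfield, ``Intersection information based on common randomness,'' \emph{Entropy}, vol.~16, no.~4, pp. 1985--2000, 2014.

\bibitem{FL}
C.~Finn and J.~T. Lizier, ``Pointwise partial information decomposition using the specificity and ambiguity lattices,'' \emph{Entropy}, vol.~20, no.~4, p. 297, 2018.

\bibitem{HSP}
M.~Harder, C.~Salge, and D.~Polani, ``Bivariate measure of redundant information,'' \emph{Phys. Rev. E}, vol.~87, p. 012130, 2013.

\bibitem{Matthias}
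P.~H. Matthias, A.~Makkeh, M.~Wibral, and A.~J. Gutknecht, ``Novel inconsistency results for partial information decomposition,'' \emph{arXiv:2512.16662}, 2025.

\bibitem{GWM}
A.~J. Gutknecht, M.~Wibral, and A.~Makkeh, ``Bits and pieces: Understanding information decomposition from part-whole relationships and formal logic,'' \emph{Proc. R. Soc. A}, vol. 477, p. 20210110, 2021.

\bibitem{BZ}
A.~W. Bloedel and W.~Zhong, ``The cost of optimally acquired information,'' working paper, 2020.

\bibitem{Ingleton}
A.~W. Ingleton, ``Representation of matroids,'' in \emph{Combinatorial Mathematics and its Applications}. Academic Press, 1971, pp. 149--167.

\bibitem{HRSV}
D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~60, no.~2, pp. 442--464, 2000.

\bibitem{DFZ}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Linear rank inequalities on five or more variables,'' \emph{arXiv:0910.0284}, 2009.

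\bibitem{MR}
R.~Matveev and A.~Romashchenko, ``Spectral conditions for the Ingleton inequality,'' \emph{arXiv:2602.16536}, 2026.

\bibitem{VanSanten}
N.~Van~Santen, Y.~Rosseel, and D.~Marinazzo, ``Between Hi-Fi and MMI: The overlap of redundancy and synergy in partial information decomposition,'' \emph{arXiv:2611.08131}, 2026.

\bibitem{Barrett}
A.~B. Barrett, ``Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems,'' \emph{Phys. Rev. E}, vol.~91, p. 052802, 2015.

\bibitem{RauhSecret}
J.~Rauh, ``Secret sharing and shared information,'' \emph{Entropy}, vol.~19, no.~11, p. 601, 2017.

\bibitem{BL}
J.~Benaloh and J.~Leichter, ``Generalized secret sharing and monotone functions,'' in \emph{Advances in Cryptology --- CRYPTO '88}. Springer, 1990, pp. 27--35.

\end{thebibliography}

\end{document}
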